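# Sharp Bias Rates of the Minimal Spanning Tree Entropy Estimator for Densities of Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The length of the minimal spanning tree (MST) through $n$ i.i.d. points of $[0,1]^d$, $d\ge2$, with edges raised to a power $\gamma\in(0,d)$, yields an estimator of $\int f^\alpha$, where $f$ is the density and $\alpha=(d-\gamma)/d$. Hero, Ma and Michel stated a bias bound of order $n^{-1/(d+1)}$ for $\gamma\ge1$ under bounded variation conditions. We find the sharp rates, taking variation in the usual distributional sense. If $f$ has bounded variation and is bounded away from zero and infinity on the cube, the bias is $O(n^{-1/d})$. Moreover, $n^{1/d}$ times the bias converges to an integral over the jump set of $f$. For uniformly bounded densities that may vanish, with a bound on the variation of $f^\nu$, the exact worst-case rate is $n^{-\alpha/\max(d,1+d\nu)}$. For every $\gamma\ge1$ the rate $n^{-1/(d+1)}$ fails for the uniform density on a certain set of finite perimeter.

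## 1 Entropy Estimation and Indexing

Images in a database can be ranked against a query by comparing Rényi entropies of their feature distributions. Hero, Ma and Michel [1] proposed to estimate these entropies from the MST spanning the feature vectors. Their argument for this choice is a bias bound that asks only for bounded variation, and so admits densities with jumps.

This raises three questions about such densities:

1. What is the worst-case order of the bias?
2. When is it as small as the order $n^{-1/d}$ of the uniform case?
3. Which features of the density produce its leading term?

We answer the first question for bounded densities. For the second we show that a positive lower bound on the density then suffices and cannot simply be omitted. Under that condition the term of order $n^{-1/d}$ comes entirely from the jumps. The continuous variation of the density, including any Cantor part, contributes nothing to it.

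## 2 Statistical Framework

### 2.1 The MST Estimator

Throughout, $d\ge2$, $0<\gamma<d$ and $\alpha=(d-\gamma)/d$. For a finite set $X$ let $L(X)$ be the minimum of $\sum_e|e|^\gamma$ over spanning trees of $X$. Given i.i.d. vectors $X_1,\dots,X_n$ with density $f$ on $[0,1]^d$, put

$$I_\alpha(f)=\int f^\alpha,\qquad \hat I_n=\frac{L(X_1,\dots,X_n)}{\beta n^\alpha},\qquad b_n(f)=E\hat I_n-I_\alpha(f).\tag{1}$$

Here $\beta=\beta(d,\gamma)>0$ is the constant that makes $\hat I_n$ consistent [2]. The Rényi entropy is $(1-\alpha)^{-1}\ln I_\alpha(f)$.

### 2.2 Densities of Bounded Variation

Densities and their powers are set to zero wherever the density vanishes, including outside the cube. The total variation of $g$ is

$$V(g)=\sup\Big\{\int g\,\mathrm{div}\,\varphi:\ \varphi\in C_c^1(\mathbf R^d;\mathbf R^d),\ |\varphi|\le1\Big\},$$

and the perimeter of a set is $\mathrm{Per}(A)=V(1_A)$. The definition in [1, (50)] instead sums increments along arbitrary sequences of points. Read literally, it is infinite unless $g$ is almost everywhere constant, because a sequence can alternate between high and low values.

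If $V(f)<\infty$, then $\mathcal H^{d-1}$-almost every point $z$ is a Lebesgue point or a *jump point* [3, Theorem 3.78]. At a jump point, $f(z+\epsilon\,\cdot)$ converges in $L^1_{loc}$ as $\epsilon\to0$ to a function with two values $f^+(z)>f^-(z)$ on complementary half-spaces. The set $J_f$ of jump points is $\sigma$-finite for the surface measure $\mathcal H^{d-1}$. It includes the jumps to zero on the faces of the cube.

## 3 Bias Convergence Rates

For uniform points, rates of convergence of the mean were obtained by Jaillet [4], Alexander [5], Redmond and Yukich [6] and Lee [7]. For nonuniform points, Proposition 3 of [1] states that $b_n(f)=O(n^{-1/(d+1)})$ when $1\le\gamma<d$ and $f^\nu$ has bounded variation for $\nu=\alpha$, $\alpha-1/d$ and $\alpha-1/2$. Its proof applies a bound for block densities to a sample drawn from $f$, and omits the cost of changing the sampling law.

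Hero, Costa and Ma [8] and Koo and Lee [9] include that cost. Their results cover several graph functionals and are the closest earlier work known to us. For Hölder densities of order $\kappa\le1$ and $\gamma<d-1$, Theorem 4 of [9] gives

$$b_n(f)=O\big(n^{-\alpha\kappa/(d(1+\alpha\kappa))}\big).\tag{2}$$

The exponent is always below $1/(2d)$.

Our proofs build up the density one level set at a time, and charge the error at each level to the perimeter of that set. They use the representation of MST length by cluster counts (Avram and Bertsimas [10]) and the link between the cost of an added point and percolation arms (Kesten and Lee [11], Chatterjee and Sen [12]). The main estimate, Lemma 1, compares two kinds of pivotality by a local modification, in the spirit of Aizenman and Grimmett [13]. Bounding interior events by boundary points goes back to Burton and Keane [14]. Surface-order limits for rapidly stabilizing functionals are studied in [15]. We assume no rate of stabilization.

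### 3.1 Densities That May Vanish

The next two propositions are proved in Appendix B. For $\nu>0$ write

$$q(\nu)=\frac{\alpha}{\max(d,\,1+d\nu)}.$$

**Proposition 1** *Let $\nu\ge(d-1)/d$. There is $C=C(d,\gamma,\nu)$ such that, for every density $f$ on $[0,1]^d$ and every $n\ge1$,*

$$|b_n(f)|\le C\,\big(1+V(f^\nu)\big)^\alpha\,n^{-q(\nu)}.\tag{3}$$

*For $0<\nu<(d-1)/d$ the same holds for densities $f\le b_1$, with $C$ depending also on $b_1$.*

**Proposition 2** *(a) For each $\nu>0$ there are $c,V_0>0$ such that, for all large $n$,*

$$\sup\{b_n(f):\ f\le2^d,\ V(f^\nu)\le V_0\}\ge c\,n^{-q(\nu)}.$$

*(b) There is a set $\mathcal S\subset[0,1]^d$ of finite perimeter whose uniform density satisfies, for some $c>0$ and all large $n$,*

$$b_n(f)\ge c\,n^{-\alpha/d}(\ln n)^{-2\alpha-2\gamma}.$$

Every power of the density in (b) has bounded variation. For $\gamma\ge1$ we have $\alpha/d\le(d-1)/d^2<1/(d+1)$. Thus the rate stated in [1] fails under the usual meaning of its hypotheses. For bounded densities and $\gamma\ge1$ the correct exponent is $q(\alpha)=\alpha/d$, and the first of its three conditions is enough.

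### 3.2 Densities Bounded Away from Zero

The *$r$-clusters* of a locally finite set $X$ are the components of the graph joining points at distance less than $r$. Let $k_r(x,X)$ be the number of $r$-clusters meeting the open ball $B(x,r)$. Let $\mathcal P_{t,u}$ be a Poisson process with intensity $t$ on $\{x_1>0\}$ and $u$ on $\{x_1\le0\}$. Writing $dr^\gamma=\gamma r^{\gamma-1}dr$, define for $a>u\ge0$

$$\Psi(a,u)=\lim_{r_1\to\infty}\int_u^a\!\int_0^\infty\!\int_0^{r_1}\big[Ek_r(he_1,\mathcal P_{t,t})-Ek_r(he_1,\mathcal P_{t,u})\big]\,dr^\gamma\,dh\,dt.\tag{4}$$

Appendix C shows that this limit exists and proves the following.

**Proposition 3** *Let $f$ be a density with $0<b_0\le f\le b_1$ on $[0,1]^d$ and $V(f)<\infty$. Then*

$$|b_n(f)|\le C\,V(f)\,n^{-1/d},\qquad C=C(d,\gamma,b_0,b_1),\tag{5}$$

*and*

$$\lim_{n\to\infty}n^{1/d}\,b_n(f)=\frac1\beta\int_{J_f}\Psi(f^+,f^-)\,d\mathcal H^{d-1}.\tag{6}$$

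*The function $\Psi$ is homogeneous of degree $\eta=(d-\gamma-1)/d$, and $\Psi(1,0)>0$. If $\gamma<d-1$, then $\Psi(a,u)=\Psi(1,0)a^\eta+O(u^\eta)$.*

If $f$ has no jumps inside the cube, the limit (6) is positive, so the order in (5) cannot be improved. For $\gamma<d-1$, the last assertion shows that interior jumps of high contrast also make a nonzero contribution.

The leading term can be removed without locating the jumps. For each $f$ in Proposition 3, the estimator

$$\frac{2^{1/d}\hat I_n-\hat I_{\lfloor n/2\rfloor}}{2^{1/d}-1}$$

has bias $o(n^{-1/d})$.

### 3.3 Comparisons

The exponent $1/d$ in (5) exceeds the exponent $1/(d+1)$ of [1], and is more than twice the exponent in (2). Every Lipschitz density on the cube has $V(f)<\infty$. Thus Proposition 1 with $\nu=1$ also improves (2) for Lipschitz densities that vanish, since $\alpha/(d+1)>\alpha/(d(1+\alpha))$ when $\gamma<d-1$.

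The registration experiment of [1] has $d=3$ and $\alpha=1/2$. The rates in that case are as follows.

| Assumption | Bias rate | Source |
|---|---|---|
| $f$ Lipschitz | $n^{-1/9}$ | [8, 9] |
| $V(f)$ bounded | $n^{-1/8}$, sharp | Propositions 1, 2 |
| $f$ and $V(f^{1/2})$ bounded | $n^{-1/6}$, sharp | Propositions 1, 2 |
| $f$, $1/f$ and $V(f)$ bounded | $n^{-1/3}$, with limit (6) | Proposition 3 |

### 3.4 Mean Square Error

It is conjectured in [1, Section 4.1.1] that the bias also governs the mean square error. Appendix D proves this in the following form.

**Proposition 4** *The bounds (3) and (5) hold, under their respective hypotheses, for the root mean square error of $\hat I_n$. If $d\ge3$ and $f$ is as in Proposition 3, then $n^{1/d}(\hat I_n-I_\alpha(f))$ converges in $L^2$ to the right side of (6).*

## 4 Conclusion

Bounded variation allows small pieces of probability mass to be scattered through otherwise empty space. These pieces determine the worst-case bias. When the density is bounded above and below on the cube, the bias is of surface order and its coefficient is a jump integral. Our arguments use the cluster structure of the MST. We make no claim for the other quasi-additive functionals considered in [1, Appendix D].

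## Appendix A

This appendix develops the tools. The letters $c,C$ denote positive constants that may change from line to line. We write $|A|$ for volume, $F^{(s)}$ for the closed $s$-neighborhood of $F$, and $\mathcal P_\lambda$ for a Poisson process with intensity function $\lambda$.

### A.1 Cluster Counts

Let $K_r(X)$ be the number of $r$-clusters of a finite set $X$. Points of distinct clusters are at least $r$ apart, so

$$K_r(X\cup\{x\})-K_r(X)=1-k_r(x,X),\qquad 0\le k_r\le C.\tag{7}$$

Kruskal's algorithm gives

$$L(X)=\int_0^\infty(K_r(X)-1)_+\,dr^\gamma.\tag{8}$$

If a box containing $X$ is divided into a grid of cells of diameter at most $r/4$, then

$$K_r(X)\le\min\big\{\#\text{cells},\ 1+C\,\#\text{empty cells}\big\}.\tag{9}$$

Indeed, if there are several clusters, each occupies a cell next to an empty one.

For integrable $\lambda$, realize $\mathcal P_\lambda$ by projecting a unit Poisson process lying under the graph of $\lambda$. Add its points in order of height. By (7) and the Mecke formula [16],

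$$EK_r(\mathcal P_\lambda)=\int_0^\infty\!\int_{\{\lambda>t\}}\big(1-Ek_r(x,\mathcal P_{\lambda\wedge t})\big)\,dx\,dt.\tag{10}$$

Let $\phi_r(t)$ be the limiting mean number of clusters per unit volume for constant intensity $t$ on growing cubes. Compute it from (10), and also from $K_r=\sum_x1/\#\mathcal C_r(x)$, where $\mathcal C_r(x)$ is the cluster of $x$. Bounded convergence and (9) give

$$\phi_r(t)=\int_0^t\big(1-Ek_r(0,\mathcal P_s)\big)ds=tE\frac1{\#\mathcal C_r(0)}\le Cr^{-d}e^{-ctr^d},\tag{11}$$

where $\mathcal C_r(0)$ is taken in $\mathcal P_t\cup\{0\}$. By scaling, $\int_0^\infty\phi_r(t)\,dr^\gamma=\beta t^\alpha$ for some $\beta$. The proof of Proposition 1, applied to the uniform density, identifies this constant with the one in (1).

Define

$$\mathcal E_r(\lambda)=EK_r(\mathcal P_\lambda)-\int\phi_r(\lambda(x))\,dx,\qquad g_r(x;t,\rho)=Ek_r(x,\mathcal P_t)-Ek_r(x,\mathcal P_\rho).$$

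From (7), (10) and (11),

$$\mathcal E_r(\lambda)=\int_0^\infty\!\int_{\{\lambda>t\}}g_r(x;t,\lambda\wedge t)\,dx\,dt,\qquad |\mathcal E_r(\lambda)-\mathcal E_r(\lambda')|\le C\|\lambda-\lambda'\|_1.\tag{12}$$

We bound $g_r$ by means of the following observation.

**(O)** If $Z$ misses $B(x,r)$ and $k_r(x,X)\ne k_r(x,X\cup Z)$, then two distinct $r$-clusters of $X$ meet $B(x,r)$ and come within distance $r$ of $Z$.

To pass to a fixed sample size we use

$$|L(X)-L(X\setminus\{x\})|\le C\sum_{e\ni x}|e|^\gamma,\tag{13}$$

where the sum is over MST edges. For one direction, attach $x$ to its nearest neighbor. For the other, join its tree neighbors in a path.

By (8) and (9), $L(X)\le C(\#X)^\alpha$ in the unit cube. Put $a_k=EL(X_1,\dots,X_k)$. Averaging (13) over the points gives $|a_{k+1}-a_k|\le C(k+1)^{\alpha-1}$, and hence $|a_k-a_n|\le Cn^{\alpha-1}|k-n|$. Therefore, for every density,

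$$|EL(\mathcal P_{nf})-a_n|\le Cn^{\alpha-1/2}.\tag{14}$$

### A.2 Three Lemmas on Clusters

Let $X$ be finite with distinct interpoint distances, and let $\Gamma$ be a bounded Borel set. Let $T_r(x)$ be the event that two distinct $r$-clusters of $X$ each meet both $B(x,r)$ and $\Gamma$.

Call a pair $e$ of points of $X$ a *bridge* if its ends lie in distinct $|e|$-clusters, both meeting $\Gamma$. As $r$ increases, each bridge lowers the number of clusters meeting $\Gamma$ by one. So there are at most $\#(X\cap\Gamma)$ bridges.

**Lemma 1** *Let $X=\mathcal P_\rho$, where $\rho\le t$ is integrable and vanishes off a convex set $\Omega$. Let $ts^d\le M$, and let $U\subset\Omega$ be a Borel set at distance at least $4s$ from $\Gamma$. Suppose $\rho\ge t/M$ on $\Omega\cap U^{(4s)}$. Then*

$$t\int_s^{2s}\!\int_UP(T_r(x))\,dx\,\frac{dr}r\le C(d,M)\,E\mathcal N,$$

*where $\mathcal N$ counts the bridges with length in $[s,2s]$ and an end in $U^{(4s)}$.*

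*Proof*

Scale so that $s=1$. Fix a point $o$ of a maximal $1$-separated subset of $U$. Put $W=B(o,4)\cap\Omega$ and $X'=X\setminus B(o,4)$. Say that $y\in W^k$ *links at level $r$* if two points of $X'\cap\Gamma$ in distinct $r$-clusters of $X'$ lie in one $r$-cluster of $X'\cup y$.

Suppose $T_r(x)$ occurs, with $x\in U\cap B(o,1)$ and $1\le r\le2$. Then adding $x$ connects two points of $X\cap\Gamma$. On a connecting path with fewest edges, nonconsecutive vertices are at least $1$ apart. So at most $k_0(d)$ of its vertices lie in $W$. These include $x$, and they link. The Mecke formula gives

$$t\int_{U\cap B(o,1)}P(T_r(x))\,dx\le\sum_{k=1}^{k_0}t^k\int_{W^k}P(y\text{ links at level }r)\,dy.\tag{15}$$

Fix $X'$ and an integer $J$, and put $\epsilon=8/J$. Contract $y$ toward $o$ by setting $y^j=o+2^{-j/J}(y-o)$ for $0\le j\le J$. By convexity $y^j\in W^k$. The points of $y^J$ are more than $2$ away from $X'$, so $y^J$ does not link. Thus, if $y$ links, there is $j$ such that $y^j$ links and $z=y^{j+1}$ does not.

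Corresponding distances in these two configurations differ by at most $\epsilon$. Hence $r$ has the following property: adding to the $r$-graph of $X'\cup z$ all pairs with an end in $z$ and length in $[r,r+\epsilon)$ merges two clusters that meet $\Gamma$. Let $\Lambda_\epsilon(z)$ be the measure of the set of $r\in[1,2]$ with this property. Changing variables for each $j$,

$$\int_1^2\!\int_{W^k}1\{y\text{ links at level }r\}\,dy\,dr\le8\cdot2^{dk}\int_{W^k}\frac{\Lambda_\epsilon(z)}\epsilon\,dz.$$

The last integrand is bounded by the number of pairs in $X'\cup z$. For almost every $z$ all distances are distinct. For small $\epsilon$ at most one of them then lies in $[r,r+\epsilon)$, and a pair causing a merger is a bridge. Therefore

$$\limsup_{\epsilon\to0}\Lambda_\epsilon(z)/\epsilon\le\mathcal N_o(X'\cup z),$$

where $\mathcal N_o$ counts the bridges with length in $[1,2]$ and an end in $B(o,4)$.

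Let $J\to\infty$ and then average over $X'$. The integral of (15) over $r\in[1,2]$ is at most $C\sum_kt^kE\int_{W^k}\mathcal N_o(X'\cup z)\,dz$. On the other hand, restricting to the event $\#(X\cap W)=k$ gives

$$E\mathcal N_o(X)\ge e^{-M|B(0,4)|}\frac{(t/M)^k}{k!}\,E\int_{W^k}\mathcal N_o(X'\cup z)\,dz.$$

Sum over $o$. The balls $B(o,4)$ have bounded overlap, so the lemma follows. □

**Lemma 2** *There is $M_0=M_0(d)\ge1$ with the following property. Let $tr^d\ge M_0$, and let $X_0$ be Poisson with intensity $t$ on $B(x,h)$. Outside an event, determined by $X_0$, of probability at most*

$$C\exp\big(-c\,t\,h\min(h,r)^{d-1}\big),$$

*we have $k_r(x,X)=k_r(x,X')$ for all locally finite $X,X'\supset X_0$ that agree on $B(x,h)$. If $h\le10r$, the common value is $1$.*

*Proof*

Suppose $h\le10r$. Cover space by finitely many cones with apex $x$ and angular diameter less than $\pi/3$. Except with the stated probability, each cone has a point of $X_0$ in $B(x,\min(h,r/2))$. These points are mutually adjacent, and any point of $B(x,r)$ is adjacent to the one in its cone. So $k_r=1$.

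For $h>10r$ we use a Peierls argument. Take a grid of closed cubes of diameter $r/4$. Call a cube inside $B(x,h)$ empty if it misses $X_0$. Let $F$ be the component of $x$ in the union of $\overline{B(x,r)}$ and the empty cubes. If $F$ leaves $B(x,h-3r)$, then a chain of at least $h/r$ distinct touching empty cubes starts at $\overline{B(x,r)}$. This has probability at most $C(3^de^{-ctr^d})^{h/r}$, which suffices for large $M_0$.

Otherwise let $S$ be the boundary of the unbounded component of $\mathbf R^d\setminus F$. It is connected, by unicoherence of $\mathbf R^d$, and it is covered by occupied cubes. The points of $X_0$ in cubes meeting $S$ therefore lie in one $r$-cluster of $X_0$. Any path from $B(x,r)$ that leaves $B(x,h)$ first crosses $S$, and one end of the crossing edge is within $3r/4$ of that cluster. Hence points of $B(x,r)$ that are connected in $X$ are already connected in $X\cap B(x,h)$. The same holds for $X'$. □

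Fix $r_1>0$. Call a cube $Q$ with center $o_Q$ *$R$-regular* for $X$ if the following holds for every $r\le r_1$: any two points of $X\cap Q$ whose $r$-clusters leave $B(o_Q,R)$ lie in one $r$-cluster of $X\cap B(o_Q,R)$. We always take $R$ larger than the diameter of $Q$. The property then depends only on $X\cap B(o_Q,R+r_1)$.

**Lemma 3** *(a) Let $X$ be finite with distinct interpoint distances, and let $\mathcal Q$ be a family of disjoint $R$-regular cubes. The number of bridges of length at most $r_1$ with both ends outside all the balls $B(o_Q,R)$ is at most*

$$\#\mathcal Q+\#\big(X\cap\Gamma\setminus\textstyle\bigcup\mathcal Q\big).$$

*(b) For a cube $Q$ of side $m$ and constant intensity $t$,*

$$\varepsilon_t(m,R):=E\big[\#(\mathcal P_t\cap Q)\,1\{Q\text{ is not }R\text{-regular}\}\big]\longrightarrow0\qquad(R\to\infty).$$

*Proof*

(a) Partition $X\cap\Gamma$ into one class for each cube and singletons for the remaining points. For each bridge $e$ in question, choose a point of $\Gamma$ in each of its two $|e|$-clusters, and join their classes by an edge. It suffices to show that this multigraph is a forest.

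Suppose it has a cycle, and let $e$ be the longest bridge on it. At level $|e|$, the two chosen points of every other bridge on the cycle are connected. The cluster of each chosen point on the cycle contains an end of its bridge, and so leaves all the balls. By regularity, chosen points of the same class are connected. Going around the cycle connects the ends of $e$ at level $|e|$, a contradiction.

(b) We use Alexander's simultaneous uniqueness theorem [17]: almost surely, for all $r$ at once, the graph joining points of $\mathcal P_t$ at distance at most $r$ has at most one infinite component.

The same holds with strict inequality. Otherwise two infinite components would be joined by the unique pair at distance exactly $r$. By the Mecke formula and uniqueness at each fixed radius, the expected number of such pairs is zero.

Suppose regularity fails along $R_i\to\infty$. Passing to a subsequence, it fails for two fixed points, at radii $s_i$ converging monotonically to some $r>0$.

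If $s_i$ is nondecreasing, both points have infinite $r$-clusters. A finite path with steps less than $r$ therefore joins them. If $s_i$ is strictly decreasing, both have infinite components for steps at most $r$, since a finite component would be an $s_i$-cluster for large $i$. A finite path with steps at most $r$ then joins them.

In either case the path eventually lies in $B(o_Q,R_i)$ and has steps less than $s_i$, a contradiction. Dominated convergence finishes the proof. □

### A.3 Facts on Bounded Variation

The following facts are from [3, Chapter 3]. For integrable $g\ge0$,

$$V(g)=\int_0^\infty\mathrm{Per}\{g>t\}\,dt,\qquad\|g(\cdot+z)-g\|_1\le|z|V(g).$$

A set $A$ of finite perimeter has a reduced boundary $\partial^*A$. The measure $\mu=\mathcal H^{d-1}|_{\partial^*A}$ has mass $\mathrm{Per}(A)$. At each $z\in\partial^*A$ the blow-ups of $A$ converge to a half-space, and $\mu(B(z,\ell))\sim\omega\ell^{d-1}$ as $\ell\to0$. Here $\omega$ is the volume of the unit ball of $\mathbf R^{d-1}$. Up to an $\mathcal H^{d-1}$-null set, $\partial^*A$ is the set of points where $A$ has density $1/2$.

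Let $A^\delta$ be the union of the grid cubes of side $\delta$ that are more than half filled by $A$. The relative isoperimetric inequality, on one cube and on two adjacent cubes, gives

$$|A\triangle A^\delta|\le C\delta\,\mathrm{Per}(A),\qquad\#\{\text{faces of }\partial A^\delta\}\le C\delta^{1-d}\,\mathrm{Per}(A).\tag{16}$$

These bounds are local: each cube or face is charged only to the $\mu$-mass of that cube or of the two cubes adjoining the face.

## Appendix B

This appendix proves Propositions 1 and 2. If $\lambda$ is supported in the unit cube, then (8), (9) and (11) give

$$EL(\mathcal P_\lambda)-\beta\int\lambda^\alpha=\int_0^{\sqrt d}\mathcal E_r(\lambda)\,dr^\gamma+O(1),\qquad|\mathcal E_r(\lambda)|\le Cr^{-d}\quad(r\le\sqrt d).\tag{17}$$

### B.1 The Upper Bound

**Lemma 4** *For integrable $\lambda\ge0$ with bounded support and every $s>0$,*

$$\int_s^{2s}|\mathcal E_r(\lambda)|\,\frac{dr}r\le C(d)\,V(\lambda^{1-1/d}).$$

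*Proof*

Put $A_t=\{\lambda>t\}$ and $v(t)=t^{-1/d}\mathrm{Per}(A_t)$. The coarea formula gives $V(\lambda^{1-1/d})=(1-1/d)\int_0^\infty v$, which we may assume finite.

We first fill small holes in the level sets. Let $\delta(t)$ be the power of $2$ in $(t^{-1/d}/2,\,t^{-1/d}]$, and let $\tilde A_t=A_t^{\delta(t)}$. Let $A_t^*$ be the union of all dyadic cubes of side at most $\delta(t)$ that are more than half filled by $A_t$.

The sets $A_t^*$ decrease in $t$. They contain $\tilde A_t$ and, up to a null set, $A_t$. Considering maximal cubes and using (16),

$$|A_t^*\setminus\tilde A_t|\le2|A_t\setminus\tilde A_t|\le Cv(t),\qquad|A_t^*\setminus A_t|\le Cv(t).$$

Set $\lambda^*=\int_0^\infty1_{A_t^*}dt$. Then $\|\lambda^*-\lambda\|_1\le C\int v$ and $\{\lambda^*>t\}\subset A_t^*$. Also $\rho=\lambda^*\wedge t$ equals $t$ on $\tilde A_t$. By (12) and the boundedness of $g_r$, it remains to show that

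$$\int_s^{2s}\!\int_{\tilde A_t}|g_r(x;t,\rho)|\,dx\,\frac{dr}r\le Cv(t).\tag{18}$$

Let $h(x)$ be the distance from $x$ to $\partial\tilde A_t$. Summing over faces with (16), for any fixed $c>0$,

$$\int_{\mathbf R^d}\exp(-ct^{1/d}h(x))\,dx\le Cv(t).\tag{19}$$

If $ts^d\ge M_0$, Lemma 2 gives $|g_r|\le C\exp(-ct^{1/d}h)$ on $\tilde A_t$, and (18) follows.

If $ts^d<M_0$, then $|\{h\le6s\}|\le Cv(t)$ by (19). Take $X=\mathcal P_\rho$, $\Gamma=\{h\le2s\}$ and $U=\tilde A_t\cap\{h>6s\}$. We obtain $\mathcal P_t$ from $X$ by adding points outside $\tilde A_t$. So (O) gives $|g_r|\le CP(T_r(x))$ on $U$. Lemma 1, with $\Omega=\mathbf R^d$ and $E\mathcal N\le t|\Gamma|$, now gives (18). □

*Proof of Proposition 1*

Let $\nu\ge1-1/d$ and $\tau=n^{-1/(1+d\nu)}$. Put $\lambda'=n\max(f,\tau)$ on the cube and zero elsewhere. Then $\|\lambda'-nf\|_1\le n\tau$, and the coarea formula gives

$$V(\lambda'^{\,1-1/d})\le2d(n\tau)^{1-1/d}+n^{1-1/d}\tau^{1-1/d-\nu}V(f^\nu)\le Cm,$$

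where $m=n\tau(1+V(f^\nu))\ge1$. Apply Lemma 4, (12) and (17), and sum over $s=2^{-j}\sqrt d$, $j\ge1$:

$$|EL(\mathcal P_{nf})-\beta n^\alpha I_\alpha(f)|\le C+C\sum_ss^\gamma\min(m,s^{-d})\le Cm^\alpha.$$

Together with (14) and $q(\nu)<1/2$, this proves (3).

If $\nu<1-1/d$ and $f\le b_1$, the coarea formula gives $V(f^{1-1/d})\le CV(f^\nu)$. The case just proved then applies with exponent $1-1/d$. □

### B.2 The Lower Bounds

*Proof of Proposition 2*

Restricting a configuration to a bounded set $S$ can only shrink the cluster of a point. Hence

$$K_r(\mathcal P_t\cap S)\ge\sum_{x\in\mathcal P_t\cap S}\frac1{\#\mathcal C_r(x)},\tag{20}$$

with clusters on the right taken in $\mathcal P_t$. By (11), $\mathcal E_r(t1_S)\ge0$. Also $\mathcal E_r$ is additive over intensities whose supports are at distance at least $r$.

Suppose $f$ is uniform on a set, or is constant on each of two sets at distance at least $1/4$ and zero elsewhere. Let $s\le1/8$. Suppose the support contains $m$ cubes, called grains, each with side at most $\epsilon s$, probability at least $1/n$, and distance at least $2s$ from the rest of the support.

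For $r\in[s,2s]$, each grain contributes at least $1-e^{-1}-C\epsilon^d$ to $\mathcal E_r(nf)$, by (11). Fix $\epsilon=\epsilon(d)$ so that this is at least $1/2$. The remaining contributions for $r\le1/4$ are nonnegative. So (14) and (17) give

$$b_n(f)\ge c\,m\,s^\gamma n^{-\alpha}-Cn^{-\alpha}-Cn^{-1/2}.\tag{21}$$

(a) Let $m=\lfloor n^{1-q(\nu)/\alpha}\rfloor$. Place $m$ grains, each of probability $1/n$, on a grid in $[3/4,1]^d$, with $s\asymp m^{-1/d}$. Spread the remaining mass uniformly over $[0,1/2]^d$.

If $\nu\le1-1/d$, give the grains side $n^{-1/d}$. Their density is $1$ and their total perimeter is at most $2d$. Otherwise give them side $\epsilon s$. Their density is then of order $m/n$, and they contribute $O((m/n)^\nu m^{1/d})=O(1)$ to $V(f^\nu)$.

In both cases $f\le2^d$ for large $n$. Since $q(\nu)<\min(\alpha,1/2)$, (21) proves (a).

(b) Choose cubes $Q_j\subset[0,1]^d$ of side comparable to $j^{-2}$, with $Q_j$ at distance at least $cj^{-2}$ from the others. For all large $j$, place $m_j=\lfloor2^{j(d-1)}j^{-2}\rfloor$ grains of side $2^{-j}$ on a grid in $Q_j$, with $s_j\asymp j^{-2}m_j^{-1/d}$.

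The union $\mathcal S$ of all grains has perimeter at most $2d\sum j^{-2}$, and its uniform density is at least $1$ on $\mathcal S$. For $2^{jd}\le n<2^{(j+1)d}$, apply (21) to the grains in $Q_j$. The first term has order $n^{-\alpha/d}j^{-2\alpha-2\gamma}$ and dominates the others. □

## Appendix C

This appendix proves Proposition 3. In C.1–C.5 we allow a fixed rectangular box $\Omega_0$ in place of the cube and do not require $\int f=1$. Constants may depend on $\Omega_0,b_0,b_1$.

Put $N=n^{1/d}$, $\Omega=N\Omega_0$ and $\lambda(x)=f(x/N)$. Then $V(\lambda)=N^{d-1}V(f)$ and $V(f)\ge c$. With $\bar{\mathcal E}_r=\mathcal E_r(\lambda)-P(\mathcal P_\lambda\ne\emptyset)$, scaling and (8) give

$$n^{1/d-\alpha}\big(EL(\mathcal P_{nf})-\beta n^\alpha I_\alpha(f)\big)=N^{1-d}\int_0^\infty\bar{\mathcal E}_r\,dr^\gamma.\tag{22}$$

### C.1 Large Radii

We claim that, for $r\ge r_0=(M_0/b_0)^{1/d}$,

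$$|\bar{\mathcal E}_r|\le Ce^{-cr^d}N^{d-1}V(f).\tag{23}$$

For $r>\operatorname{diam}\Omega$ this follows from (11).

For smaller $r$ put $\lambda_u=\lambda+u1_\Omega$. By (9) and (11), $\mathcal E_r(\lambda_u)\to1$ as $u\to\infty$. Adding points as in (10), we get

$$1-\mathcal E_r(\lambda)=\int_0^\infty\!\int_\Omega g_r(x;\lambda(x)+u,\lambda_u)\,dx\,du.$$

Fix $x$ and $u$, and put $t=b_0+u$. Couple the two processes in $g_r$ so that the homogeneous one contains $X_0=\mathcal P_t$ and the other contains $X_0\cap\Omega$. Their symmetric difference in $\Omega$ can be taken Poisson with intensity $|\lambda(\cdot)-\lambda(x)|$ and independent of $X_0$. Let $H$ be the distance from $x$ to the union of this difference and $\partial\Omega$.

Condition on $H$. If $H\ge r$, Lemma 2 shows that the two values of $k_r$ differ with probability at most $C\exp(-ctr^{d-1}H)$. For any $H$, both values equal $1$ except with probability $Ce^{-ctr^d}$. For the homogeneous process this is Lemma 2 with $h=r$. For the other, divide $\Omega$ into cells of diameter at most $r/4$ and volume at least $cr^d$, and require $X_0$ to occupy every cell meeting $B(x,r)$. Thus

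$$|g_r|\le Ce^{-ctr^d}Ee^{-cH}\le Ce^{-ctr^d}\Big(e^{-c\operatorname{dist}(x,\partial\Omega)}+\int_\Omega|\lambda(z)-\lambda(x)|e^{-c|z-x|}dz\Big).$$

The bracket has integral at most $CN^{d-1}V(f)$ over $x\in\Omega$. Integrating in $u$, and using $P(\mathcal P_\lambda=\emptyset)\le e^{-cr^d}$, proves (23).

### C.2 Bounded Radii

Fix $r_1\ge\max(r_0,2)$. Until we let $r_1\to\infty$, constants may depend on it. Summing Lemma 1 over $s=r_1/2,r_1/4,\dots$ gives

$$t\int_0^{r_1}\!\int_UP(T_r(x))\,dx\,dr^\gamma\le CE\mathcal N\le Ct|\Gamma|.\tag{24}$$

This holds for $t\le b_1$ whenever the hypotheses of that lemma hold at $s=r_1/2$. Now $\mathcal N$ counts the bridges of length at most $r_1$ with an end in $U^{(2r_1)}$.

Fix a level $0<t<b_1$ for which $A=\{\lambda>t\}$ has finite perimeter $p$. Let $\tilde A$ be its approximation (16) by unit cubes. Put $\rho=\lambda\wedge t$, so that $tb_0/b_1\le\rho\le t$ on $\Omega$. Let $X=\mathcal P_\rho$ and $Z=\mathcal P_{t-\rho}$ be independent. Then $X\cup Z$ is a copy of $\mathcal P_t$, and $Z$ misses $A$. Abbreviate $g_r(x)=g_r(x;t,\rho)$ and set

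$$F=\partial\tilde A\cup(Z\cap\tilde A).$$

By (16), $F$ consists of at most $Cp$ unit faces and, in expectation, at most $Cp$ points.

Condition on $Z$. Take $\Gamma=F^{(r_1)}$ and $U=(A\cap\tilde A)\setminus F^{(3r_1)}$. Then $E|\Gamma|+E|A\setminus U|\le Cp$. For $x\in U$ and $r\le r_1$, the set $Z$ misses $B(x,r)$, and each of the two clusters in (O) must meet $\Gamma$. So (24) gives

$$\int_A\int_0^{r_1}|g_r(x)|\,dr^\gamma\,dx\le Cp,\tag{25}$$

uniformly in $t$. Integrate over $t$ using (12) and the coarea formula. Together with (22), (23) and (14), this proves (5).

### C.3 Points Far from the Level Boundary

Keep $t$ fixed, with $p=N^{d-1}\mathrm{Per}\{f>t\}>0$. Let $\mu$ be the perimeter measure of $A$. For large $R$ define

$$\Sigma=\Big\{z\in\partial^*A:\ \Big|\frac{\mu(B(z,\ell))}{\omega\ell^{d-1}}-1\Big|\le\frac1R\ \text{ for all }0<\ell\le\sqrt N\Big\},\qquad D(x)=\operatorname{dist}(x,\Sigma).$$

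Below, $o(p)$ refers to $N\to\infty$ with all other parameters fixed. By A.3, $\mu(\Sigma^c)=o(p)$. A maximal $R$-separated subset of $\Sigma$ has at most $CpR^{1-d}$ points, so $|\{D\le3R\}|\le CRp$ for large $N$. We claim that

$$\lim_{R\to\infty}\limsup_{N\to\infty}\frac1p\int_{A\cap\{D>5R\}}\int_0^{r_1}|g_r(x)|\,dr^\gamma\,dx=0.\tag{26}$$

Fix $m\ge r_1$ and take $R$ much larger than $m$. Let $F'=F\cap\{D\ge R/4\}$. By the locality of (16), $F'$ is covered by $o(p)$ faces and an expected $o(p)$ points. For the same reason $|(A\triangle\tilde A)\cap\{D\ge R/4\}|=o(p)$.

At most $CRpm^{-d}$ grid cubes of side $m$ lie in $\{D\le3R\}$. Each meets the layer $\{|D-R'|\le r_1\}$ for a set of $R'$ of length at most $Cm$. So for some $R'\in[R,2R]$ this layer meets at most $Cpm^{1-d}$ cubes. Let $\mathcal Q$ consist of those that also meet $\tilde A$. Now take

$$\Gamma=F'^{(r_1)}\cup\textstyle\bigcup\mathcal Q,\qquad U=(A\cap\tilde A\cap\{D>5R\})\setminus F'^{(3r_1)}.$$

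The part of $A\cap\{D>5R\}$ outside $U$ has expected volume $o(p)$.

For $x\in U$, each cluster in (O) again meets $\Gamma$. To see this, follow a path in the cluster from $B(x,r)$ to its first vertex in $F^{(r_1)}$. This path stays in $\tilde A$. Either it ends in $F'^{(r_1)}$, or it reaches $\{D<R\}$ and so has a vertex in the layer. Thus (24) applies conditionally on $Z$.

The bridges counted by $\mathcal N$ have both ends in $\{D>4R\}$. The balls $B(o_Q,R/2+r_1)$, $Q\in\mathcal Q$, lie in $\{R/4<D<3R\}$. If such a ball misses $F'$, it lies in $\tilde A$ and misses $Z$. In that case $X$ agrees on it with the homogeneous process $X\cup Z$.

The other cubes of $\mathcal Q$ number $o(p)$ in expectation. They and $F'^{(r_1)}$ are determined by $Z$, so they contain an expected $o(p)$ points of $X$. Applying Lemma 3(a) to the $(R/2)$-regular cubes of $\mathcal Q$ gives

$$E\mathcal N\le Cpm^{1-d}\big(1+\varepsilon_t(m,R/2)\big)+o(p).$$

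Let $N$, then $R$, then $m$ tend to infinity. By (24) and Lemma 3(b), this proves (26).

### C.4 A Flat Interface

For $0\le u\le t\le b_1$, let $g_r^{t,u}(h)$ denote the bracket in (4). We need two facts.

The first is that

$$\int_0^\infty\!\int_0^{r_1}|g_r^{t,u}(h)|\,dr^\gamma\,dh\le C,\tag{27}$$

uniformly in $t$ and $u$. Both $\mathcal P_{t,t}$ and $\mathcal P_{t,u}$ arise from $X=\mathcal P_t\cap[0,\ell]^d$ by adding points outside that cube. Apply (O) and (24), with $\Gamma$ the $r_1$-neighborhood of its boundary and $U$ the points at depth more than $3r_1$. The integral of $\int_0^{r_1}|g_r^{t,u}(x_1)|\,dr^\gamma$ over the cube is then at most $C\ell^{d-1}$. Divide by $\ell^{d-1}$ and let $\ell\to\infty$.

For the second, fix $t>0$ and $u$. Let $\pi(h,r)$ be the probability that two infinite $r$-clusters of $\mathcal P_{t,u}$ meet $B(he_1,r)$. Then

$$\pi(h,r)=0\quad\text{for almost every }h>0,\ r<r_1.\tag{28}$$

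To prove this, take $X=\mathcal P_{t,u}\cap B(0,4\ell)$ and $U=B(0,\ell)\cap\{x_1>0\}$. Let $\Gamma$ be the union of the grid cubes of side $m\ge r_1$ that come within $r_1$ of the sphere of radius $2\ell$. The convex set in Lemma 1 is $\mathbf R^d$ if $u>0$ and the half-space if $u=0$.

There are at most $C(\ell/m)^{d-1}$ such cubes. For fixed $m$ and $R$, only $O(\ell^{d-2})$ of them have center within $R+r_1$ of the interface. Two infinite clusters meeting $B(x,r)$ force $T_r(x)$. So (24) and Lemma 3(a) give

$$\ell^{d-1}\int_0^{\ell/2}\!\int_0^{r_1}\pi\,dr^\gamma\,dh\le C_{t,u}(\ell/m)^{d-1}\big(1+\varepsilon_t(m,R)+\varepsilon_u(m,R)\big)+O(\ell^{d-2}).$$

Divide by $\ell^{d-1}$, and let $\ell$, then $R$, then $m$ tend to infinity. This proves (28).

We use (28) through the following continuity property.

**(C)** Suppose point processes $Y_N$ converge to $Y$ in total variation on every bounded set, and almost surely at most one infinite $r$-cluster of $Y$ meets $B(x,r)$. Then $Ek_r(x,Y_N)\to Ek_r(x,Y)$.

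Indeed, with probability tending to $1$ as $\ell\to\infty$, at most one cluster of $Y\cap B(x,\ell)$ meets both $B(x,r)$ and the complement of $B(x,\ell-r)$. On that event, points outside $B(x,\ell)$ cannot affect $k_r$.

### C.5 The Jump Integral

For all but countably many $t$, the set of jump points with $f^+=t$ or $f^-=t$ is $\mathcal H^{d-1}$-null. Fix such a level with finite positive perimeter. At almost every $z\in\partial^*\{f>t\}$ one of two cases holds:

- $z$ is a Lebesgue point, necessarily with value $t$. Put $u(z)=t$.
- $z$ is a jump point with $f^-<t<f^+$. Put $u(z)=f^-(z)$.

In both cases, after centering at $Nz$ and rotating, $A$ converges locally in measure to $\{x_1>0\}$. Also $\rho$ converges in $L^1_{loc}$ to the intensity of $\mathcal P_{t,u(z)}$.

Put

$$G(x)=1_A(x)\int_0^{r_1}g_r(x)\,dr^\gamma,\qquad w(x)=\frac{\mu(B(x,R^2))}{\omega R^{2(d-1)}}.$$

By Fubini's theorem,

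$$\int Gw=\int\frac1{\omega R^{2(d-1)}}\int_{B(y,R^2)}G(x)\,dx\,d\mu(y).$$

The function $G$ is bounded. So (28), (C) and dominated convergence give

$$N^{1-d}\int Gw\to\int_{\partial^*\{f>t\}}\int_0^{R^2}\Big(1-\frac{h^2}{R^4}\Big)^{\frac{d-1}2}\int_0^{r_1}g_r^{t,u(z)}(h)\,dr^\gamma\,dh\,d\mathcal H^{d-1}(z).$$

The definition of $\Sigma$ gives $|w-1|\le C/R$ on $\{D\le5R\}$ and $w\le C$ on $\{D\le R^2\}$. On $\{D>R^2\}$ only $\mu|_{\Sigma^c}$ contributes to $w$, so the integral of $w$ there is $o(p)$. By (25) and (26),

$$\lim_{R\to\infty}\limsup_{N\to\infty}N^{1-d}\int|G|\,|1-w|=0.$$

Let $\sigma(t,u)=\int_0^\infty\int_0^{r_1}g_r^{t,u}(h)\,dr^\gamma\,dh$, and note that $\sigma(t,t)=0$. A jump point with $f^-<t<f^+$ is a point of density $1/2$ for $\{f>t\}$, so almost every such point lies in $\partial^*\{f>t\}$. Letting $R\to\infty$ with (27), we obtain

$$N^{1-d}\int G\to\int_{J_f}1\{f^-<t<f^+\}\,\sigma(t,f^-)\,d\mathcal H^{d-1}.$$

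Levels of zero perimeter contribute nothing to either side. Integrate in $t$, using (25) and the coarea formula for domination. With $\Psi_{r_1}(a,u)=\int_u^a\sigma(t,u)\,dt$, this gives

$$N^{1-d}\int_0^{r_1}\mathcal E_r(\lambda)\,dr^\gamma\to\int_{J_f}\Psi_{r_1}(f^+,f^-)\,d\mathcal H^{d-1}.\tag{29}$$

The integrals converge absolutely, by (27) and $\int_{J_f}(f^+-f^-)\,d\mathcal H^{d-1}\le V(f)$. The same limit holds with $\bar{\mathcal E}_r$, which differs from $\mathcal E_r(\lambda)$ by at most $1$.

It remains to let $r_1\to\infty$. Suppose $b_0\le a\le b_1$, and either $b_0\le u<a$ or $u=0$. Then for $r_2>r_1$,

$$|\Psi_{r_2}(a,u)-\Psi_{r_1}(a,u)|\le Ce^{-cr_1^d}(a-u),$$

with constants independent of $r_1$ and $r_2$. For $u\ge b_0$ this follows from Lemma 2, which gives $|g_r^{t,u}(h)|\le Ce^{-cr^d-ch}$ for $r\ge r_0$. For $u=0$ it follows from (23) and (29), applied to $a1_{[0,1]^d}$.

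Hence the limit (4) exists. By (23) and (29), the quantity (22) converges to $\int_{J_f}\Psi(f^+,f^-)\,d\mathcal H^{d-1}$.

### C.6 Fixed Sample Size and Properties of $\Psi$

Return to a density on the cube. For $d\ge3$, (14) now gives (6).

For $d=2$ we need slightly more. Let $Y_k=k^{1/d}\{X_1,\dots,X_k\}$. By (7) and (8),

$$k^{\gamma/d}(a_{k+1}-a_k)=\int f(x)\int_0^\infty\big(1-Ek_r(k^{1/d}x,Y_k)\big)\,dr^\gamma\,dx.$$

The cell argument in C.1 bounds the inner integrand by $Ce^{-cr^d}$. At an interior Lebesgue point $x$, the process $Y_k-k^{1/d}x$ converges to $\mathcal P_{f(x)}$ in total variation on bounded sets. By (C) and uniqueness of the infinite cluster, the displayed quantity has a finite limit $\xi$.

Therefore $a_k-a_n=(\xi+o(1))n^{\alpha-1}(k-n)$, uniformly for $|k-n|\le n^{2/3}$. Average over a Poisson variable $k$ of mean $n$. The linear term has mean zero and the tails are negligible. So the error in (14) is $o(n^{\alpha-1/2})$, which gives (6) for $d=2$.

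Homogeneity of $\Psi$ follows by scaling in (4).

For positivity take $t=1$ and $S=[0,N]^d$ in (20). Each two-point cluster with exactly one point in $S$ adds $1/2$ to the difference of the two sides. For $1\le r\le2$ the expected number of these clusters is at least $cN^{d-1}$. Since $\mathcal E_r(1_S)\ge0$ for all $r$, (29) gives $\Psi(1,0)>0$.

Finally, let $Y$ and $Y'$ be independent Poisson processes with intensities $a>u>0$ on two adjacent cubes of side $N$. Only clusters within $r$ of the common face can merge in $Y\cup Y'$. Each point of $Y'$ is adjacent to at most $C$ clusters of $Y$. Thus, for $r\le N$,

$$0\le E\big[K_r(Y)+K_r(Y')-K_r(Y\cup Y')\big]\le C(d)N^{d-1}\min(r^{1-d},ur).$$

Apply (29) to the two cubes and to their union, and let $r_1\to\infty$. If $\gamma<d-1$, this gives

$$|\Psi(a,0)+\Psi(u,0)-\Psi(a,u)|\le C\int_0^\infty\min(r^{1-d},ur)\,dr^\gamma=C'u^\eta.$$

With homogeneity, this is the last assertion of Proposition 3. □

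## Appendix D

This appendix proves Proposition 4. MST degrees are bounded in terms of $d$, since two edges at a vertex form an angle of at least $\pi/3$. The Efron–Stein inequality and (13) therefore give

$$\operatorname{Var}L(X_1,\dots,X_n)\le C\,E\sum_e|e|^{2\gamma}.$$

For every density on the cube, the sum is at most $CL\le Cn^\alpha$. So $\operatorname{Var}\hat I_n\le Cn^{-\alpha}\le Cn^{-2q(\nu)}$.

If $f\ge b_0$, then (9) gives $E(K_r-1)_+\le\min(n,\,Cr^{-d}e^{-cnr^d})$. Formula (8), with exponent $2\gamma$, then gives $E\sum_e|e|^{2\gamma}\le Cn^{1-2\gamma/d}$. Hence $\operatorname{Var}\hat I_n\le C/n$. This is $O(n^{-2/d})$ for $d\ge2$ and $o(n^{-2/d})$ for $d\ge3$.

Combining these bounds with Propositions 1 and 3 finishes the proof. □
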